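# The Matrix–Vector Complexity of Signed Signal Recovery in Nonlinear Spiked Random Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many adaptive matrix–vector products, at polylogarithmic bit precision, are needed to recover a $\pm1$ spike of strength $n^\alpha$ that is observed through an element-wise function $f$, when the noise has a smooth, light-tailed density. For locally Lipschitz $f$ with polynomially bounded derivative, the spectral threshold of Moniri and Hassani is a sharp threshold for all such algorithms. Above it, $O(\log n)$ products suffice. Below it, the complexity is $n^{G(1-2\alpha)}$ up to logarithmic factors whenever this is $o(n)$, where $G$ is the first odd order at which an entry depends on the signal. For quantizers with algebraic levels we also find the sharp threshold between logarithmic and polynomial complexity. It is determined by the integer relations among the levels, and the exponent above remains exact for equally spaced levels. The lower bounds are unconditional. They follow from general inequalities showing that, for regular or finitely supported product distributions, adaptive linear measurements detect little beyond additive statistics of the entries.

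## 1 Introduction

In the spiked Wigner model one observes $\mathbf W/\sqrt n+\lambda xx^\top$, where $\mathbf W$ is a symmetric noise matrix and $x$ is a unit vector. The top eigenvector correlates with $x$ once $\lambda$ exceeds the standard deviation of the noise. Moniri and Hassani [MH24] studied the nonlinear version

$$\mathbf Y=\frac1{\sqrt n}f\big(\mathbf W+\lambda\sqrt n\,xx^\top\big),\qquad \lambda=c_\lambda n^\alpha,\quad c_\lambda>0,\quad \alpha\in[0,1/2),\tag{1}$$

in which $f$ acts element-wise. They showed that $\mathbf Y$ is close in operator norm to a Wigner matrix plus spikes along the Hadamard powers of $x$. As a result, the signs of $x$ appear in an outlying eigenvector only when $\alpha$ reaches $(I_o-1)/(2I_o)$, where $I_o$ is the first odd $k$ with $\mathbb Ef^{(k)}(W)\ne0$.

This threshold is not a statistical limit. Applying a second function to every entry can lower it by a power of $n$ [MKKZ24]. It is therefore natural to ask whether it is only a property of eigenvectors, or a barrier for a wide class of algorithms.

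We answer this for the class of all algorithms that access $\mathbf Y$ through matrix–vector products. The class includes power iteration, Lanczos methods and approximate message passing (AMP). We allow unlimited computation between products. An algorithm may, for instance, read some columns and transform their entries.

### 1.1 Motivating Applications

**Signed Signal Recovery.** The experiments of [MH24] use Gaussian noise and $f(w)=(w^2-1)+(w^3-3w)$. The signs are statistically recoverable for every $\alpha>0$, but their outlier appears only at $\lambda=\sqrt2\,n^{1/3}$. We show that recovery takes $n^{1-2\alpha+o(1)}$ products up to that point and $O(\log n)$ products beyond it.

**Quantized Observations.** When $f$ takes finitely many values, its spectrum changes little if the values are perturbed. Its matrix–vector complexity can change from polynomial to logarithmic. Section 5 gives a family with levels $\{0,1,\ell\}$ in which the answer depends on whether $\ell$ is rational.

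**Transformed Stochastic Block Models.** The transformed edge weights within and across communities may have almost the same mean and yet different laws. We bound the number of products needed to exploit that difference.

### 1.2 Contributions

- In Section 3, we compare two product laws whose marginals are within a factor $1\pm\eta$ of a reference law and agree on additive statistics. For a regular reference law, or one on an arithmetic progression, $m$ adaptive finite-precision linear measurements yield divergence about $\eta^2m$. For any other fixed finite alphabet they yield at most about $\eta m$.
- In Section 4.1, we find the sharp threshold for recovering a Rademacher signal from few products, under the assumptions in the abstract. Below the threshold we determine the exponent of the complexity for continuous $f$ and for equally spaced quantizers. For other quantizers we determine it within a factor of two. For polynomial $f$, the lower bound also holds in exact real arithmetic.
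- In Section 4.2, we prove the corresponding lower bound for transformed stochastic block models.

### 1.3 Prior Work

The spectrum of (1) is analyzed in [GKK+23, F23, MH24]. The benefit of element-wise preprocessing was established in [LKZ15, PWBM18]. Mergny et al. [MKKZ24] found the statistical limits of (1) at the scale of the first nonzero Fisher coefficient. Our index $G$ is the odd counterpart of their index, and of the generative exponent of [DPLB24]. These works do not restrict how the matrix is accessed.

The closest lower bound is that of Simchowitz, El Alaoui and Recht [SER18]. They prove that finding a spike in a Gaussian matrix takes logarithmically many products, using rotational invariance. For Gaussian noise, AMP is optimal among first-order methods with boundedly many iterations [CMW20] and, under a stability condition, among polynomials of degree $o(n)$ [FJSW26]. AMP itself is universal in the noise law [CL21], but this does not constrain other algorithms. Gaussian sketching lower bounds are transferred to integer inputs in [GLW+25] by means of wide discrete Gaussians. We are not aware of earlier query lower bounds for (1).

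Simulating linear queries by parties who hold additive shares of the input is a standard idea; see [RWYZ21] for planted problems. Our quadratic bound combines it with a communication inequality of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19]. The new step is to represent a mean-preserving change of the entry law as a weak correlation between two shares. General finite alphabets need a different argument. Lemma A.3 is a version of the standard second moment method [BMV+18, PWBM18].

### 1.4 Notation

We write $\mathbf X=\sqrt n\,\mathbf Y$ and $\varepsilon=\lambda/\sqrt n$. A symmetric matrix is identified with the vector of its $N=n(n+1)/2$ upper triangular entries. For a measure $P$, we write $P(\phi)=\int\phi\,dP$, and $f_\#P$ is its image under $f$. The symbols $\mathrm{KL}$ and $\mathrm{MI}$ denote relative entropy and mutual information. Constants $C$ may change from line to line.

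An algorithm with unit-vector output $\hat x$ *succeeds* if $\mathbb P(|\langle\hat x,x\rangle|\ge\delta)\to1$ for some $\delta>0$. It *fails* if $\langle\hat x,x\rangle\to0$ in probability.

## 2 Review of Spiked Wigner Models and Correlation Testing

We use two known results. The first is the supercritical half of the BBP transition; see [BBP05, BN11, KY13].

**Theorem 2.1.** *Let $\mathbf Z$ be symmetric, with i.i.d. upper triangular entries from a fixed law with mean $0$, variance $1$ and stretched-exponential tails. Let $x$ be an independent unit vector and let $\theta>1$. In probability, the top eigenvalue of $\mathbf Z/\sqrt n+\theta xx^\top$ tends to $\theta+1/\theta$, all other eigenvalues have modulus at most $2+o(1)$, and the top eigenvector $u$ satisfies $\langle u,x\rangle^2\to1-\theta^{-2}$.*

The second limits what two parties can learn about a weak correlation.

**Theorem 2.2** ([HLPS19]). *Alice holds $\xi\in\{\pm1\}^N$ and Bob holds $\xi'\in\{\pm1\}^N$. The pairs $(\xi_e,\xi'_e)$ are i.i.d., with uniform marginals and correlation $\rho$. Fix an interactive protocol that exchanges at most $k$ bits, and let $\mathsf M_\rho$ be the law of its messages. Then $\mathrm{KL}(\mathsf M_\rho\|\mathsf M_0)\le\rho^2k$.*

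## 3 What Linear Measurements Can Detect

**Definition 3.1.** In a *measurement of precision $b$* of $X\in\mathbb R^N$, the algorithm chooses $a\in\mathbb Z^N$ with $\|a\|_\infty\le2^b$. It receives $\langle a,X\rangle$ rounded to an integer without bias, that is, $\lceil\langle a,X\rangle-V\rceil$ for a fresh hidden uniform $V\in[0,1)$. A *product of precision $b$* consists of the $n$ measurements that form $\mathbf Xv$, for some $v\in\mathbb Z^n$ with $\|v\|_\infty\le2^b$. Algorithms may be randomized and adaptive. The *transcript* consists of the random seed and all the answers.

Scaling $a$ makes the rounding error small, so precision $O(\log n)$ gives any inverse-polynomial accuracy. Integer data are measured exactly. Some limit on precision is necessary, since one exact real measurement can encode an entire quantized matrix.

**Condition 3.2.** Let $K\ge2$. The reference law $\nu$ is of one of two types, each with a space $\mathcal L$ of *additive statistics*.

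- *Regular type.* The law $\nu$ is supported on $[-K,K]$ and has variance at least $1/K$. Its distribution function $F$ satisfies
$$\nu(dy)\ge K^{-1}\min\{F(y),1-F(y)\}\,dy.$$
Here $\mathcal L$ is the space of affine functions.
- *Finite type.* The law $\nu$ is supported on a finite set $\mathcal A\subset\mathbb R$, and each point has mass at least $1/K$. Here $\mathcal L=\mathcal L(\mathcal A)$ consists of the functions $\phi:\mathcal A\to\mathbb R$ such that, for every $k$ and all $y_j,y_j'\in\mathcal A$,
$$y_1+\dots+y_k=y_1'+\dots+y_k'\quad\Longrightarrow\quad\sum_j\phi(y_j)=\sum_j\phi(y_j').\tag{2}$$

A regular law may have atoms and an unbounded density. The functions in (2) are the Freiman homomorphisms of all orders. If the levels are rational or equally spaced, they are the affine functions. If the levels are linearly independent over $\mathbb Q$, every function satisfies (2).

**Theorem 3.3.** *Let $\nu$ satisfy Condition 3.2. Let $P=\bigotimes_eP_e$ and $Q=\bigotimes_eQ_e$ be product laws on $\mathbb R^N$, $N\ge2$, whose marginals have $\nu$-densities in $[1-\eta,1+\eta]$. Assume that*
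$$P_e(\phi)=Q_e(\phi)\qquad\text{for all }e\text{ and all }\phi\in\mathcal L.$$
*Let $\mathsf T_P,\mathsf T_Q$ be the laws of the transcript of an algorithm that makes $m$ measurements of precision $b$.*

*(a) If $\nu$ is of regular type and $\eta\le K^{-C}$, then*
$$\mathrm{KL}(\mathsf T_P\|\mathsf T_Q)\le K^C\eta^2\,m\,(b+\log N),$$
*where $C$ is an absolute constant.*

*(b) If $\nu$ is of finite type and $\eta\le1/C$, then*
$$\mathrm{KL}(\mathsf T_P\|\mathsf T_Q)\le C\eta\,m\,(b+\log N),$$
*where $C$ depends only on $\mathcal A$ and $K$. If $\mathcal A$ is an arithmetic progression, the factor $\eta$ improves to $\eta^2$.*

The proof is in Sections A.1 and A.2. Reading $m$ coordinates can already give divergence of order $\eta^2m$. The quadratic bounds say that adaptive measurements do little better, even though each may involve all $N$ coordinates. In contrast, a single nonlinear statistic $\sum_e\phi_e(X_e)$ can give divergence of order $\eta^2N$.

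## 4 Applications

### 4.1 Signed Signal Recovery

As in [MH24], let $x=\zeta/\sqrt n$, with $\zeta$ uniform on $\{\pm1\}^n$ and independent of $\mathbf W$. Then $X_{ij}=f(W_{ij}+\varepsilon\zeta_i\zeta_j)$. The algorithm knows $f$, $\lambda$ and the noise law.

**Condition 4.1.** The entries $W_{ij}$, $i\le j$, are i.i.d. with a fixed positive density $p$. The function $\log p$ is smooth, and each of its derivatives grows at most polynomially. The distribution function satisfies $\min\{F_W,1-F_W\}\le Cp$.

The last requirement implies exponential tails. Examples are Gaussian noise, logistic noise and finite Gaussian mixtures.

**Condition 4.2.** The function $f$ is fixed and nonconstant, and one of the following holds.

- **(C)** It is locally Lipschitz and $f'$ grows at most polynomially. We let $\mathcal L_f$ be the affine functions.
- **(Q)** It is measurable and takes values in a finite set $\mathcal A$ of real algebraic numbers, each with positive probability. We let $\mathcal L_f=\mathcal L(\mathcal A)$.

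Algebraicity is used only in the algorithm of Theorem 4.4(a).

**Definition 4.3.** Let $S_k=(-1)^kp^{(k)}/p$ and
$$\beta_k=\max\big\{\mathbb E[\phi(f(W))S_k(W)]:\ \phi\in\mathcal L_f,\ \operatorname{Var}\phi(f(W))\le1\big\}.$$
The *additive index* and the *generative index* are
$$I=\min\{k\text{ odd}:\beta_k>0\},\qquad G=\min\{k\text{ odd}:\mathbb E[S_k(W)\mid f(W)]\not\equiv0\}.$$
Thus $G\le I$. We set
$$\theta=\lim_{n\to\infty}\frac{\beta_I}{I!}\sqrt n\,\varepsilon^I\in[0,\infty],\qquad q_*=n^{G(1-2\alpha)},$$
with $\theta=0$ if $I=\infty$.

The value of $\theta$ is $0$, $c_\lambda^I\beta_I/I!$ or $\infty$ according as $\alpha$ is below, at or above $(I-1)/(2I)$. For smooth $f$ with polynomially bounded derivatives, integration by parts gives $\beta_k=|\mathbb Ef^{(k)}(W)|/\mathrm{SD}(f(W))$. In that case $I=I_o$, and $\theta=1$ is exactly the spectral threshold of [MH24].

**Theorem 4.4.** *Assume Conditions 4.1 and 4.2, and let $G<\infty$. There is a constant $C$ such that the following hold.*

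*(a) If $\theta>1$, a polynomial-time algorithm succeeds with $O(\log n)$ products of precision $O(\log n)$.*

*(b) Let $\theta\le1$, $q\ge1$ and $b\ge\log n$. Every algorithm that makes $q$ products of precision $b$, or more generally $nq$ measurements of precision $b$, fails provided that*

- *$qb\le q_*/\log^Cn$, if $f$ satisfies (C), or satisfies (Q) with equally spaced levels;*
- *$qb\le\sqrt{q_*}/\log^Cn$, if $f$ is any function satisfying (Q).*

*(c) If $\alpha>(G-1)/(2G)$, a polynomial-time algorithm succeeds with $O(q_*)$ products of precision $O(\log n)$.*

The proof is in Section A.4. The additive index determines where the transition occurs, and the generative index determines the cost of recovery below it.

For polynomials, the restriction on precision can be removed.

**Proposition 4.5.** *In Theorem 4.4, suppose that $f$ is a polynomial and $\theta\le1$. Then every algorithm that makes at most $q_*/\log^Cn$ exact products with arbitrary real vectors fails.*

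The proof is in Section A.5.

### 4.2 Transformed Stochastic Block Model

Let the community labels $\zeta$ be uniform on $\{\pm1\}^n$, and let $x=\zeta/\sqrt n$. Given $\zeta$, the transformed weights $X_{ij}$, $i\le j$, are independent. They have law $P_+$ within communities and $P_-$ across communities. These laws may depend on $n$ and need not arise from a shift. Write
$$P_\pm=(1\pm r)\nu,\qquad \eta=\|r\|_\infty,\qquad\theta_n=\sqrt n\,\|r_0\|_{L^2(\nu)},$$
where $r_0$ is the orthogonal projection of $r$ onto $\mathcal L$ in $L^2(\nu)$.

If $\mathcal L$ is the space of affine functions and $m_\pm$ are the means of $P_\pm$, then $\theta_n=\sqrt n\,|m_+-m_-|/(2\,\mathrm{SD}(\nu))$. This is the ratio that governs the spectral transition for balanced communities in [MH24].

**Theorem 4.6.** *Suppose that $\limsup\theta_n\le1$, $q\ge1$ and $b\ge\log n$. Every algorithm that makes $nq$ measurements of precision $b$ fails in each of the following cases.*

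*(a) The law $\nu$ is of regular type, where $K$ may depend on $n$, and $qb=o(K^{-C}\eta^{-2})$ for a suitable absolute constant $C$.*

*(b) The law $\nu$ is of finite type with $\mathcal A$ and $K$ fixed, and $qb=o(\eta^{-1})$. If $\mathcal A$ is an arithmetic progression, $qb=o(\eta^{-2})$ is enough.*

*Conversely, for finite type with $\mathcal A$ and $K$ fixed, if $\eta\to0$ and $n\eta^2\to\infty$, then $O(\eta^{-2})$ products of precision $O(\log n)$ suffice.*

The proof is in Section A.3. The lower bound is informative when the two laws are close. It gives nothing when they differ at order one.

## 5 Examples

Both examples use standard Gaussian noise, so $S_k$ is the $k$-th Hermite polynomial $\mathrm{He}_k$.

**5.1. A polynomial.** Let $f=\mathrm{He}_2+\mathrm{He}_3$. Then $\operatorname{Var}f(W)=8$, $I=3$ and $\beta_3=6/\sqrt8$. Also $G=1$, because $\mathbb E[Wf(W)^2]=12$. The number of products needed, even in exact arithmetic, is as follows.

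| Signal strength | Products |
|---|---|
| $0<\alpha<1/3$ | $n^{1-2\alpha+o(1)}$ |
| $\alpha=1/3$ and $c_\lambda\le\sqrt2$ | $n^{1/3+o(1)}$ |
| $\alpha=1/3$ and $c_\lambda>\sqrt2$, or $\alpha>1/3$ | $O(\log n)$ |

**5.2. A three-level quantizer.** Fix an algebraic number $\ell>1$ and put $t=\sqrt{2\log\ell}$. Let $f$ equal $1$ on $(-\infty,0)$, $0$ on $[0,t)$ and $\ell$ on $[t,\infty)$. Then
$$\mathbb E[f\,\mathrm{He}_1]=\ell p(t)-p(0)=0,\qquad\mathbb E[f\,\mathrm{He}_3]=t^2p(0)\neq0.$$
So for every $\ell$, the outlier carrying the signs appears at $\alpha=1/3$. Also $G=1$. Let $0<\alpha<1/3$ and take polylogarithmic precision.

- If $\ell$ is irrational, then $I=1$ and $O(\log n)$ products suffice.
- If $\ell$ is rational, then $I=3$ and at least $n^{1/2-\alpha-o(1)}$ products are needed.
- If $\ell=2$, the complexity is $n^{1-2\alpha+o(1)}$.

## 6 Conclusion

For Rademacher signals and the continuous nonlinearities of Condition 4.2, the signal-plus-noise decomposition identifies the threshold of every algorithm that uses polylogarithmically many finite-precision products. For quantizers, the mean must be replaced by the full space of additive statistics.

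Some cases remain open. For general quantizers, our bounds below the threshold are $\sqrt{q_*}$ and $q_*$, and we expect the second to be correct. We have not treated other priors, or discontinuous functions with infinitely many values.

## References

[BBP05] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[BMV+18] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

[BN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

[CL21] W.-K. Chen, W.-K. Lam. Universality of approximate message passing algorithms. *Electron. J. Probab.*, 2021.

[CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT 2020.

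[DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.

[F23] M. J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040.

[FJSW26] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[GKK+23] A. Guionnet, J. Ko, F. Krzakala, P. Mergny, L. Zdeborová. Spectral phase transitions in non-linear Wigner spiked models. arXiv:2310.14055.

[GLW+25] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: optimal lower bounds and adversarial robustness. STOC 2025.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

[K58] H. Kober. On the arithmetic and geometric means and on Hölder's inequality. *Proc. AMS*, 1958.

[KY13] A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.*, 2013.

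[L05] R. Latała. Some estimates of norms of random matrices. *Proc. AMS*, 2005.

[LKZ15] T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. Allerton 2015.

[MH24] B. Moniri, H. Hassani. Signal-plus-noise decomposition of nonlinear spiked random matrix models. arXiv:2405.18274.

[MKKZ24] P. Mergny, J. Ko, F. Krzakala, L. Zdeborová. Fundamental limits of non-linear low-rank matrix estimation. arXiv:2403.04234.

[PWBM18] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

[RWYZ21] C. Rashtchian, D. P. Woodruff, P. Ye, H. Zhu. Average-case communication complexity of statistical problems. arXiv:2107.01335.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

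## Appendix A. Proofs

### A.1 Proof of Theorem 3.3: the quadratic bounds

Call a signed measure *elementary* if it has the form
$$\delta_{y_1}+\delta_{y_2}-\delta_{y_3}-\delta_{y_4}\qquad\text{with }y_1+y_2=y_3+y_4.$$
Its *load* is $\delta_{y_1}+\delta_{y_2}+\delta_{y_3}+\delta_{y_4}$. The negative of an elementary measure is elementary and has the same load.

**Lemma A.1.** *Suppose that $\nu$ is of regular type, or of finite type on an arithmetic progression. Then each $\Delta=P_e-Q_e$ is an integral of elementary measures against a positive measure, with total load at most $\rho Q_e$. Here $\rho=K^C\eta$ in the first case and $\rho=C\eta$ in the second.*

*Proof.* We have $|\Delta|\le2\eta\nu$ and $Q_e\ge\nu/2$. The measure $\Delta$ has zero mass and zero first moment.

On a progression with step $h$, such a measure is a linear combination of the second differences $\delta_{y+h}+\delta_{y-h}-2\delta_y$, with coefficients $O(\eta)$. These are elementary, which proves the second case.

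Now let $\nu$ be regular. Put $\gamma=1/(16K^3)$, and let $[y_0-l,y_0+l]$ be the interval between the $\gamma$ and $1-\gamma$ quantiles. Then
$$1/K\le\operatorname{Var}(\nu)\le l^2+2\gamma(2K)^2,$$
so $l\ge(2K)^{-1/2}$. Set $h=(2K)^{-1/2}/4$. On $[y_0-3h,y_0+3h]$ we have $\nu(dy)\ge(\gamma/K)\,dy$.

Choose a signed measure $\kappa$ with affine density on $[y_0-h,y_0+h]$ such that
$$\Delta_+=\Delta|_{(y_0,\infty)}+\kappa$$
has zero mass and zero first moment. The density of $\kappa$ is at most $K^C\eta$ in absolute value. The measure $\Delta_-=\Delta-\Delta_+$ also has zero mass and zero first moment. We treat $\Delta_+$ using shifts to the left. The same argument with shifts to the right treats $\Delta_-$.

Let $\Psi(z)=|\Delta_+|([z,\infty))$. We have
$$|\Delta_+|\le K^C\eta\,\nu,\qquad \Psi(z)\,dz\le K^C\eta\,\nu(dz)\quad\text{on }[y_0-3h,\infty).\tag{3}$$
Up to $y_0+h$, these follow from the lower bound on the density of $\nu$. For almost every larger $z$, use $\Psi(z)\le2\eta(1-F(z))$ and $\min\{F,1-F\}\ge\gamma(1-F)$.

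Let $s$ be the sum of two independent uniform variables on $[-h,0]$, and let $\upsilon$ be its law. Let $u$ be independent and uniform on $[y_0-h,y_0]$. Since $\Delta_+$ has zero mass,
$$\Delta_+-\Delta_+*\upsilon=\int\mathbb E\big[\delta_y+\delta_{u+s}-\delta_{y+s}-\delta_u\big]\,\Delta_+(dy).\tag{4}$$

Next put $H(y)=\int(z-y)_+\,\Delta_+(dz)$. Then $H''=\Delta_+$ as distributions. Moreover $H$ vanishes below $y_0-h$, and $|H|\le2K\Psi$. Since $\upsilon''=h^{-2}(\delta_0-2\delta_{-h}+\delta_{-2h})$,
$$\Delta_+*\upsilon=h^{-2}\int\big(\delta_y+\delta_{y-2h}-2\delta_{y-h}\big)H(y)\,dy.\tag{5}$$

Adding (4) and (5) writes $\Delta_+$ as an integral of elementary measures. Its load is supported on $[y_0-3h,\infty)$ and has four parts:

- the measure $|\Delta_+|$;
- the measure $|\Delta_+|*\upsilon$, whose density is at most $\Psi/h$;
- the contribution of $u$ and $u+s$, which is supported on $[y_0-3h,y_0]$ and has density at most $K^C\eta$;
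- the load of (5), whose density is at most $8K\Psi/h^2$ because $\Psi$ is nonincreasing.

By (3) and the lower bound on the density near $y_0$, each part is at most $K^C\eta\nu$. ∎

We now prove the quadratic bounds. The assumption on $\eta$ lets us take $\rho\le1$.

Write the four points of an elementary measure as $y_{1,2}=y\pm(s+s')$ and $y_{3,4}=y\pm(s-s')$. Lemma A.1 gives a positive measure $\omega_e$ on triples $(y,s,s')$, with total load $\Lambda_e\le\rho Q_e$. Add to $4\omega_e/\rho$ the measure $Q_e-\Lambda_e/\rho$, placed on the triples $(y,0,0)$. The sum is a probability measure. Draw $(y_e,s_e,s_e')$ from it, independently over $e$, and set
$$X_e=y_e+s_e\xi_e+s_e'\xi_e'.$$
If $\xi_e,\xi_e'$ are independent uniform signs, then $X_e\sim Q_e$. If their joint probabilities are $(1+\rho\xi_e\xi_e')/4$, the law of $X_e$ changes by exactly $\Delta$, so $X_e\sim P_e$.

Make the triples and the seed of the algorithm public. Give $\xi$ to Alice and $\xi'$ to Bob. To answer a measurement $a$, Alice computes $A=\sum_ea_e(y_e+s_e\xi_e)$ and Bob computes $B=\sum_ea_es_e'\xi_e'$. Using a fresh public uniform $U$, they announce $\lfloor A+U\rfloor$ and $\lceil B-U\rceil$. If $V$ is the fractional part of $A+U$, then
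$$\lfloor A+U\rfloor+\lceil B-U\rceil=\lceil\langle a,X\rangle-V\rceil.$$
Given the inputs and the past, $V$ is uniform. So the protocol reproduces the measurements exactly.

Each measurement costs $O(b+\log N+\log K)$ bits, with a constant that depends on $\mathcal A$ in the finite case. The public randomness has the same law under both hypotheses. Condition on it and apply Theorem 2.2. The bounds then follow by data processing. ∎

### A.2 Proof of Theorem 3.3: general finite alphabets

An alphabet such as $\{0,1,3\}$ supports no nonzero elementary measure, so the preceding argument does not apply.

By data processing and conditioning on the seed, we may assume that the algorithm is deterministic and receives exact answers. The inputs that produce a given transcript then form a *cell*
$$\mathcal C=\{X\in\mathcal A^N:\mathbf AX=t\},$$
where the rows of $\mathbf A$ are the $m$ measurements made. Put $M=m|\mathcal A|\log(2^{b+1}N+1)$. There are at most $e^M$ transcripts. For each $S\subset[N]$, the partial sum $U_S=\sum_{e\in S}X_e\mathbf A_e$ also takes at most $e^M$ values, where $\mathbf A_e$ is column $e$.

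**Lemma A.2.** *Let $R$ be a product law on $\mathcal A^N$ whose marginals give each point mass at least $1/(2K)$. For a nonempty cell $\mathcal C$, let $g_e(y)=R(\mathcal C\mid X_e=y)/R(\mathcal C)$. Then*
$$\sum_e\operatorname{dist}_\infty(g_e,\mathcal L)\le C\Big(M+\log\frac1{R(\mathcal C)}\Big).$$

*Proof.* We work under $\mu=R(\cdot\mid\mathcal C)$, whose $e$-th marginal is $g_eR_e$. For $e\notin S$, define
$$d(e,S)=\mathbb E_\mu\,\mathrm{KL}\big(\mu(X_e\in\cdot\mid U_S)\,\|\,R_e\big)=\mathrm{MI}(X_e;U_S)+\mathrm{KL}(g_eR_e\|R_e).$$
Relative entropy with respect to a product law is superadditive. Hence, for each $S$,
$$\sum_{e\notin S}d(e,S)\le\mathbb E_\mu\,\mathrm{KL}\big(\mu(\cdot\mid U_S)\,\|\,R\big)=\mathrm{MI}(X;U_S)+\mathrm{KL}(\mu\|R)\le M+\log\frac1{R(\mathcal C)}.\tag{6}$$

We will show that, for every partition $[N]\setminus\{e\}=S\sqcup S'$,
$$\operatorname{dist}_\infty(g_e,\mathcal L)\le Cd,\qquad\text{where } d=d(e,S)+d(e,S').\tag{7}$$
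This implies the lemma. Indeed, let $S$ be a uniformly random subset of $[N]$. The event $e\notin S$ has probability $1/2$, and given this event $S$ and $S'$ have the same law. Average (7), sum over $e$, and use (6).

To prove (7), write $g=g_e$. Since $g\le2K$, we may assume that $d$ is smaller than any fixed constant. Pinsker's inequality then gives $g=1+O(\sqrt d)\ge1/2$.

Let $\psi,\psi'$ be the mass functions of $U_S,U_{S'}$ under $R$. Under $\mu$, the law of $U_S$ given $X_e=y$ is
$$\pi_y(u)=\frac{\psi(u)\,\psi'(t-y\mathbf A_e-u)}{g(y)R(\mathcal C)}.\tag{8}$$
Let $\tau_w$ denote translation by $w\mathbf A_e$. Let $\mathrm{hel}(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$, and recall that $\mathrm{hel}^2\le\mathrm{KL}$. On $\mathcal C$ we have $U_S+X_e\mathbf A_e=t-U_{S'}$. Thus both $U_S$ and $U_S+X_e\mathbf A_e$ have mutual information at most $d$ with $X_e$. It follows that, for all $y,y'\in\mathcal A$,
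$$\mathrm{hel}(\pi_y,\pi_{y'})\le C\sqrt d,\qquad\mathrm{hel}(\tau_y\pi_y,\tau_{y'}\pi_{y'})\le C\sqrt d.\tag{9}$$

The space $\mathcal L$ is cut out by finitely many relations of the form (2). Fix one of them, $\sum_{j\le k}y_j=\sum_{j\le k}y_j'$. Put $w_j=\sum_{i\le j}(y_i'-y_i)$, so that $w_0=w_k=0$. Define
$$\sigma_j=\tau_{w_{j-1}}\pi_{y_j},\qquad\sigma_j'=\tau_{w_j}\pi_{y_j'}.$$
By (9) and translation invariance, consecutive members of the list $\sigma_1,\sigma_1',\sigma_2,\sigma_2',\dots$ are within Hellinger distance $C\sqrt d$. The same then holds for all pairs.

By (8), the laws $\sigma_j$ and $\sigma_j'$ have the same $\psi'$ factor, because $w_{j-1}-y_j=w_j-y_j'$. Their $\psi$ factors have the same product over $j$, because $w_0=w_k$. Therefore, for every $u$,
$$\prod_jg(y_j)\,\sigma_j(u)=\prod_jg(y_j')\,\sigma_j'(u).\tag{10}$$

Kober's inequality [K58] states that, for nonnegative $z_1,\dots,z_k$,
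$$0\le\frac1k\sum_jz_j-\prod_jz_j^{1/k}\le\frac1k\sum_{i<j}(\sqrt{z_i}-\sqrt{z_j})^2.$$
It gives $\sum_u\prod_j\sigma_j(u)^{1/k}=1-O(d)$, and the same for the $\sigma_j'$. Take $k$-th roots in (10) and sum over $u$. This yields
$$\sum_j\log g(y_j)-\sum_j\log g(y_j')=O(d).$$
Hence $\log g$ is within $O(d)$ of $\mathcal L$. Since $g=1+\log g+O(d)$ and $\mathcal L$ contains the constants, (7) follows. ∎

To finish the proof of the theorem, let $R^s=\bigotimes_e((1-s)P_e+sQ_e)$ and $L(s)=\log(1/R^s(\mathcal C))$. With $g_e$ computed under $R^s$,
$$L'(s)=-\sum_e(Q_e-P_e)(g_e).$$
Each $Q_e-P_e$ annihilates $\mathcal L$ and has total variation norm at most $2\eta$. Lemma A.2 gives $|L'|\le C\eta(M+L)$. By Grönwall's inequality,
$$\log\frac{P(\mathcal C)}{Q(\mathcal C)}\le C\eta\Big(M+\log\frac1{P(\mathcal C)}\Big).$$
Average over cells under $P$. The transcript has entropy at most $M$, so $\mathrm{KL}(\mathsf T_P\|\mathsf T_Q)\le C\eta M$. ∎

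### A.3 Proof of Theorem 4.6

Let $\mathbb P$ denote the block model. Let $\mathbb Q$ denote the block model with entry laws $Q_\pm=(1\pm r_0)\nu$. Note that $\nu(r_0)=0$ and $\|r_0\|_\infty\le2K^{3/2}\eta$. The hypotheses force this bound to tend to zero, so $Q_\pm$ are probability measures.

Under $\mathbb Q$, recovery is exponentially unlikely even from the whole matrix.

**Lemma A.3.** *If $\limsup\theta_n\le1$, then for each $\delta>0$ there is $c>0$ such that, for large $n$, every estimator satisfies $\mathbb Q(|\langle\hat x,x\rangle|\ge\delta)\le e^{-cn}$.*

*Proof.* We may assume that the estimator is deterministic. Let $L_\zeta$ be the likelihood with respect to $\nu^{\otimes N}$, and let $L=\mathbb E_\zeta L_\zeta$. Put $\gamma=\delta^4/2$ and
$$Z=\mathbb E_{\zeta,\zeta'}\big[L_\zeta L_{\zeta'}\mathbf 1\{\langle x,x'\rangle^2\ge\gamma\}\big]\le L^2,$$
where $\zeta,\zeta'$ are independent and uniform. The probability under $\mathbb Q$ that two independent posterior samples have squared overlap at least $\gamma$ is
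$$\mathbb E_\nu[Z/L]\le\mathbb E_\nu\sqrt Z\le(\mathbb E_\nu Z)^{1/2}.$$

If $\langle x,x'\rangle=s$, then
$$\mathbb E_\nu L_\zeta L_{\zeta'}=\prod_{i\le j}\Big(1+\frac{\theta_n^2}n\zeta_i\zeta_j\zeta_i'\zeta_j'\Big)\le e^{\theta_n^2(ns^2+1)/2}.$$
By the Chernoff bound, each of the $n+1$ values of $s$ has prior probability at most $e^{-n(s^2/2+s^4/12)}$. Hence $\mathbb E_\nu Z\le e^{-n\gamma^2/12+o(n)}$.

Let $\mathcal E=\{|\langle\hat x,x\rangle|\ge\delta\}$, and let $\pi$ be its posterior probability. Condition on the data and on both samples lying in $\mathcal E$. Then
$$\mathbb E\langle x,x'\rangle^2=\|\mathbb E\,xx^\top\|_F^2\ge\delta^4=2\gamma,$$
so the squared overlap is at least $\gamma$ with conditional probability at least $\gamma$. Therefore $\gamma\,\mathbb Q(\mathcal E)^2\le\gamma\,\mathbb E\pi^2\le(\mathbb E_\nu Z)^{1/2}$. ∎

*Lower bound.* By the definition of $r_0$, the laws $P_\pm$ and $Q_\pm$ agree on $\mathcal L$. Apply Theorem 3.3 for each $\zeta$, with $2K^{3/2}\eta$ in place of $\eta$. In each case of Theorem 4.6, the joint laws of $\zeta$ and the transcript have divergence $o(n)$. Data processing for the event $\mathcal E$ gives
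$$\mathbb P(\mathcal E)\le\frac{o(n)+\log2}{\log(1/\mathbb Q(\mathcal E))}\longrightarrow0.$$

*Upper bound.* We prove a statement that will also be used in Section A.4. Suppose that $|\phi|\le1$ and $P_\pm(\phi)=\bar m\pm d$, where $d\to0$ and $nd^2\to\infty$. We show that $O(d^{-2})$ columns suffice.

Read a set $J$ of $q=\lceil C_0/d^2\rceil=o(n)$ columns. On $J\times J$, the matrix with entries $\phi(X_{ij})-\bar m$ equals $d\zeta_J\zeta_J^\top$ plus a symmetric matrix with independent, centered, bounded entries. The latter has norm $O(\sqrt q)$ with probability tending to one. For large $C_0$, the top singular vector $v$ therefore satisfies $|\langle v,\zeta_J\rangle|\ge\sqrt q/2$.

For $i\notin J$, consider $\sum_{j\in J}v_j(\phi(X_{ij})-\bar m)$. Given $\zeta$ and the block, these sums are independent. They have mean $d\zeta_i\langle v,\zeta_J\rangle$ and variance at most $1$. By Chebyshev's inequality and the law of large numbers, their signs recover a fraction $1-O(1/C_0)$ of the labels, up to a global sign. Errors of size $n^{-2}$ in the values $\phi(X_{ij})$ do not affect this conclusion.

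For finite type, take $\phi=r/\eta$. Then $\eta/K\le d\le\eta$, and the entries are read exactly at precision $O(\log n)$. ∎

### A.4 Proof of Theorem 4.4

By Condition 4.1, each $S_k$ grows at most polynomially, and $\mathbb ES_k(W)=0$ for $k\ge1$. If $\phi\circ f$ grows at most polynomially, then $s\mapsto\mathbb E\phi(f(W+s))$ is smooth, and
$$\frac{d^k}{ds^k}\Big|_{s=0}\mathbb E\phi(f(W+s))=\mathbb E[\phi(f(W))S_k(W)].\tag{11}$$
Let $P_\pm$ be the law of $f(W\pm\varepsilon)$. Only odd $k$ contribute to the expansion of $P_+(\phi)-P_-(\phi)$.

**Part (a).** Choose $\phi\in\mathcal L_f$ of variance one that attains $\beta_I$. We first show that products with $\phi(\mathbf X)$ are available. Under (C) this is immediate, since $\phi$ is affine.

Under (Q), let $v$ be an integer vector with polynomially bounded entries. Fix a row $i$, and let $n_y=\sum_jv_j\mathbf 1\{X_{ij}=y\}$. We know $\sum_yn_y=\sum_jv_j$. One product with a polynomially large multiple of $v$ gives $\sum_yn_yy$ to any prescribed inverse-polynomial accuracy.

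By Liouville's inequality, a nonzero integer combination $\sum_yk_yy$ of fixed algebraic numbers has modulus at least $c\|k\|^{-C}$. So any integer vector of the right size that matches these two sums differs from $(n_y)$ by a vector $k$ with $\sum_yk_y=\sum_yk_yy=0$. By (2), it gives the correct value of $\sum_yn_y\phi(y)$. Such a vector can be found by searching polynomially many candidates.

Now write $P_\pm(\phi)=\bar m\pm d$. By (11), $\sqrt n\,d\to\theta$. We have
$$\phi(\mathbf X)-\bar m\mathbf 1\mathbf 1^\top=\mathbf Z+nd\,xx^\top+\mathbf E,\qquad Z_{ij}=\phi(f(W_{ij}))-\mathbb E\phi(f(W)).$$
Given $\zeta$, the upper triangular entries of $\mathbf E$ are independent and centered. Their $L^4$ norms are $o(1)$, by continuity of translation. Latała's inequality [L05] implies $\mathbb E\|\mathbf E\|_{\rm op}\le C\sqrt n\max_{ij}\|E_{ij}\|_{L^4}=o(\sqrt n)$.

Apply Theorem 2.1, or the Davis–Kahan theorem if $\theta=\infty$. The top eigenvalue exceeds the moduli of all other eigenvalues by a constant factor, and its eigenvector has overlap with $x$ bounded away from zero. Power iteration from a random start finds this eigenvector in $O(\log n)$ steps. Rounding errors grow only polynomially over these steps, so precision $O(\log n)$ suffices.

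**Part (c).** By the definition of $G$ and density in $L^2$, there is a Lipschitz function $\phi$ with $|\phi|\le1$ and $\mathbb E[\phi(f(W))S_G(W)]\ne0$. The lower odd terms in (11) vanish. Hence $d^2\asymp\varepsilon^{2G}\asymp1/q_*$, and the assumption on $\alpha$ gives $nd^2\to\infty$. The upper bound in Section A.3 applies.

**Part (b) under (Q).** The law $\nu=(P_++P_-)/2$ converges to the law of $f(W)$. So it is of finite type with a fixed $K$. Applying (11) to indicator functions gives $\eta=O(\varepsilon^G)$. Moreover,
$$\|r_0\|_{L^2(\nu)}=\max\Big\{\frac{P_+(\phi)-P_-(\phi)}2:\ \phi\in\mathcal L_f,\ \operatorname{Var}_\nu\phi\le1\Big\}.$$
Since $\mathcal L_f$ is finite-dimensional, (11) gives $\theta_n\to\theta$. Theorem 4.6(b) completes the proof.

**Part (b) under (C).** We truncate the entry laws so that Theorem 4.6(a) applies. Put $B=\log^2n$ and
$$\bar p=\frac{p(\cdot-\varepsilon)+p(\cdot+\varepsilon)}2,\qquad D=\frac{p(\cdot-\varepsilon)-p(\cdot+\varepsilon)}2-\sum_{k<G,\ k\text{ odd}}\frac{\varepsilon^k}{k!}S_kp.$$
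Then $\int D=0$. Since $f_\#(S_kp)=0$ for odd $k<G$, we have $P_\pm=f_\#(\bar p\pm D)$. Taylor's formula gives
$$|D(w)|\le\varepsilon^{G-1}\int_{-\varepsilon}^\varepsilon|p^{(G)}(w+u)|\,du.$$

For $|w|\le B$ and $|u|\le\varepsilon$, the ratio $p(w+u)/p(w)$ tends to one uniformly. Thus $|D|\le\varepsilon^G(\log^Cn)\,\bar p$ on $[-B,B]$. By the exponential tails of $p$, the integral of $(1+f^2)(\bar p+|D|)$ outside this interval is $n^{-\omega(1)}$.

Let $p_B$ be $\bar p$ conditioned on $[-B,B]$. Define $\nu$ and $r$ by
$$\nu=f_\#p_B,\qquad r\nu=f_\#\Big(D\mathbf 1_{[-B,B]}-p_B\int_{-B}^BD\Big).$$
Then $\|r\|_\infty\le\varepsilon^G\log^Cn$. The laws $(1\pm r)\nu$ differ from $P_\pm$ by $n^{-\omega(1)}$, both in total variation and in their first two moments. We may therefore use them for all $N$ entries. The variance of $\nu$ tends to $\operatorname{Var}f(W)>0$, and (11) gives $\theta_n\to\theta$.

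It remains to check that $\nu$ is regular with $K=\log^Cn$. On $[-B,B]$, both $|f|$ and the Lipschitz constant of $f$ are bounded by some $L_n\le\log^Cn$. The distribution function $F_B$ of $p_B$ satisfies $\min\{F_B,1-F_B\}\le Cp_B$ there. By the area formula,
$$\nu(dy)\ge L_n^{-1}\sum_{w\in[-B,B]:\,f(w)=y}p_B(w)\,dy.$$

Fix $y$ with $z=\min\{F(y),1-F(y)\}>0$. The interval between the $z/3$ and $1-z/3$ quantiles of $p_B$ omits mass less than $z$. It therefore contains a point where $f\le y$ and a point where $f>y$. By continuity it contains a point $w$ with $f(w)=y$, and there $p_B(w)\ge z/(3C)$. This proves regularity, and Theorem 4.6(a) completes the proof. ∎

### A.5 Proof of Proposition 4.5

We first show that there is $c>0$ such that, uniformly in $|s|\le1$,
$$d_{\rm TV}\big(f(W+s),\,f(W+s)+t\big)\le C|t|^c.\tag{12}$$
For small $h$, multiply the density of $W+s$ by a smooth cutoff that vanishes outside $[-1/h,1/h]$ and within distance $h$ of the zeros of $f'$. This can be done while removing mass $O(h)$. On the remaining set, $|f'|\ge h^C$. By a change of variables, the image under $f$ has a density whose derivative has $L^1$ norm at most $h^{-C}$. The left side of (12) is therefore at most $Ch+|t|h^{-C}$. Optimizing over $h$ proves (12).

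Let $Z$ be standard Gaussian in $\mathbb R^N$, and let $\tau=n^{-C'}$ with $C'$ large. By (12), given $\zeta$, the laws of $X$ and $X+\tau Z$ are within $o(1)$ in total variation. So we may run the exact algorithm on $X+\tau Z$.

Its $q$ products amount to $m\le\min\{nq,N\}$ real linear measurements. By Gram–Schmidt, we may take the measurement vectors $v_1,\dots,v_m$ to be orthonormal. Given $X$ and the earlier answers, the $j$-th answer then has law $\mathcal N(\langle v_j,X\rangle,\tau^2)$.

With probability tending to one, $\|X\|_1\le n^3$. On this event, one measurement of precision $O(\log n)$ determines $\langle v_j,X\rangle$ to within $\tau/N^2$. Adding independent $\mathcal N(0,\tau^2)$ noise simulates the exact answer to within $N^{-2}$ in total variation. The total error over all $m$ answers is $o(1)$.

Thus the exact algorithm is simulated by one that makes $nq$ measurements of precision $O(\log n)$. Theorem 4.4(b) shows that it fails. ∎
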